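\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=31.75mm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem*{Def}{Definition}

\newcommand{\DDD}{\mathrm{DDD}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Identification in\\ Triple Instrumented Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Miyaji's theorem that the triple Wald-DID estimand equals the local average treatment effect on the treated. The existing proof evaluates the numerator and the denominator of the estimand separately. Ours evaluates neither. If $\tau$ is the target parameter, the instrument has no average effect on the adjusted outcome $Y-\tau D$. The triple difference of this variable is therefore zero, which is the theorem. The same argument covers ordered treatments and staggered instruments, and it leads directly to the limit distribution of the estimator.
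\end{abstract}

\section{Introduction}

Instrumented difference-in-differences (DID-IV) uses a policy that reaches some units, but not others, as an instrument for a treatment. Its estimand is a ratio, with a difference-in-differences of the outcome $Y$ above and one of the treatment $D$ below. A well-known application is the study of returns to schooling by \citet{Duflo2001}.

Some policies offer a third comparison, because only part of the exposed group is covered. The emissions market studied by \citet{Deschenes2017}, for example, operated in certain states, after a certain date, and only in summer. \citet{Miyaji2025} calls this a triple DID-IV design. His main theorem says that the ratio of the two triple differences, the triple Wald-DID estimand, is the local average treatment effect on the treated (LATET). The key hypotheses are monotonicity and two common acceleration conditions.

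In this paper, we give a shorter proof under the same hypotheses. The original proof consists of two chains of five equalities. One identifies the denominator as the share of compliers. The other identifies the numerator as that share times the LATET. The share then cancels.

Our proof never introduces the share. Let $\tau$ be the LATET and consider $Y-\tau D$. The policy moves this variable only for the exposed compliers, and it moves it by their treatment effect minus $\tau$. That quantity averages to zero by the definition of $\tau$. So the observed $Y-\tau D$ has the same triple difference as its no-policy counterpart, which is zero by common acceleration. Solving for $\tau$ gives the theorem.

Both proofs are elementary, but this one is not an abbreviation of the other. Its single identity remains true when both intermediate identities of the original proof are false (Remark~\ref{rem:sharp}). It also handles ordered treatments, for which \citet{Miyaji2025} refers to another paper, and it removes the need to linearize a ratio in the asymptotic theory.

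This paper is related to two literatures. The first is that on DID-IV, which combines the complier analysis of \citet{ImbensAngrist1994} with parallel trends \citep{deChaisemartin2010,Hudson2017}. The triple design replaces parallel trends by the triple-difference condition analyzed in \citet{OldenMoen2022}. Recent treatments of staggered DID-IV \citep{Miyaji2024,Raaschou2026} also reach the target as a ratio of two separately identified effects.

The second literature supplies our device, which is not new. The adjusted outcome $Y-\tau D$ goes back at least to \citet{AndersonRubin1949}, and \citet{Baiocchi2010} use it for inference under heterogeneous effects. Subtracting the effect so that an observed variable has the mean of a counterfactual one is the principle behind the structural nested mean models of \citet{Robins1994}. The closest precedents we know are \citet{Shahn2022}, who apply this principle under parallel trends, and \citet{Vo2024}, who apply structural mean models to instrumented difference-in-differences. Our contribution is to observe that, in the triple design, subtracting the single constant $\tau$ proves the theorem with no model for the effects. The theorems themselves are Miyaji's.

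Section~\ref{sec:two} treats two periods, Section~\ref{sec:multi} staggered instruments, and Section~\ref{sec:inference} estimation. Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs, and the identification proofs use no outside results.

\section{Triple DID-IV design}\label{sec:two}

\subsection{Set up}

We describe a generic unit and drop its index. In period $t\in\{0,1\}$ it has an outcome $Y_t$, a treatment $D_t\in\{0,1\}$ and an instrument $Z_t\in\{0,1\}$. The indicator $C$ marks the exposed group, and the indicator $A$ marks the subgroup that the policy covers. The four events $\{C=c,A=a\}$ are called \emph{cells}, and each has positive probability.

Write $D^1_t$ for the potential treatment under the instrument path $(0,1)$, and $D^\infty_t$ for that under $(0,0)$. Write $Y_t(d,z)$ for the potential outcome under treatment path $d$ and instrument path $z$. Observed variables are the potential ones at the realized paths. Assumptions 1--8 below are those of \citet{Miyaji2025}, with his numbering.

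\begin{Assumption}[Design]\label{as:design}
$(Z_0,Z_1)=(0,1)$ if $C=A=1$, and $(Z_0,Z_1)=(0,0)$ otherwise.
\end{Assumption}

\begin{Assumption}[No carryover]\label{as:carry}
$Y_t(d,z)$ depends on $d$ only through $d_t$.
\end{Assumption}

\begin{Assumption}[Exclusion]\label{as:excl}
$Y_t(d,z)$ does not depend on $z$.
\end{Assumption}

We may thus write $Y_t(d_t)$ for the potential outcome. These three assumptions enter the proofs only through
\begin{equation}\label{eq:obs}
D_t=\begin{cases}D_t^1&\text{if } C=A=1,\\ D_t^\infty&\text{otherwise,}\end{cases}
\qquad\qquad Y_t=Y_t(D_t).
\end{equation}
The outcome without the policy is $Y_t^\infty=Y_t(D_t^\infty)$. Throughout, the expectations that appear in the assumptions, estimands and target parameters are taken to be finite. Relations between random variables hold almost surely.

\subsection{The target parameter}

\begin{Def}
Let $K=\{C=1,\ A=1,\ D_1^1>D_1^\infty\}$ be the event that the unit is an exposed complier. Then
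\[
LATET=E[\,Y_1(1)-Y_1(0)\mid K\,].
\]
\end{Def}

We do not assume $\Pr(K)>0$; it will follow from the other assumptions.

\subsection{The identifying assumptions}

The triple difference of a process $X=(X_0,X_1)$ is
\[
\DDD(X)=\sum_{c,a\in\{0,1\}}(-1)^{c+a}\,E[\,X_1-X_0\mid C=c,A=a\,].
\]
It is linear in $X$. The triple Wald-DID estimand is
\[
w_{DID}=\frac{\DDD(Y)}{\DDD(D)}.
\]

\begin{Assumption}[Monotonicity]\label{as:mono}
$D_1^1\ge D_1^\infty$.
\end{Assumption}

\begin{Assumption}[No anticipation]\label{as:ant}
$D_0^1=D_0^\infty$ on the cell $\{C=A=1\}$.
\end{Assumption}

\begin{Assumption}[Relevance]\label{as:rel}
$\DDD(D)>0$.
\end{Assumption}

\begin{Assumption}[Common acceleration in the treatment]\label{as:caD}
$\DDD(D^\infty)=0$.
\end{Assumption}

\begin{Assumption}[Common acceleration in the outcome]\label{as:caY}
$\DDD(Y^\infty)=0$.
\end{Assumption}

The last two say that, without the policy, the gap in trends between $A=1$ and $A=0$ would be the same in the groups $C=1$ and $C=0$. We can now state the main theorem.

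\begin{Theorem}[{\citealp[Theorem 1]{Miyaji2025}}]\label{thm:main}
Under Assumptions \ref{as:design}--\ref{as:caY}, $\Pr(K)>0$ and $w_{DID}=LATET$.
\end{Theorem}

The proof opens the Appendix. Its one identity is
\begin{equation}\label{eq:key}
\DDD(Y-\tau D)=\DDD(Y^\infty-\tau D^\infty),\qquad \tau=LATET.
\end{equation}

\begin{Remark}\label{rem:sharp}
The derivation of \eqref{eq:key} needs only Assumptions \ref{as:design}--\ref{as:ant} and $\Pr(K)>0$. Under these conditions and relevance, dividing by $\DDD(D)$ gives
\[
w_{DID}-\tau=\frac{\DDD(Y^\infty-\tau D^\infty)}{\DDD(D)}.
\]
So common acceleration in the one process $Y^\infty-\tau D^\infty$ is necessary and sufficient for $w_{DID}=\tau$.

By contrast, the original proof passes through $\DDD(D)=p$ and $\DDD(Y)=p\tau$, where $p=\Pr(K\mid C=A=1)$. Both can fail while $w_{DID}=\tau$. For example, let $Y_t(0)=0$, and let no unit be treated in period $0$ or outside the cell $\{C=A=1\}$. Within that cell, let half the units be compliers and half have $D_1^1=D_1^\infty=1$. Let $Y_1(1)$ have mean $2$ in each half. Then $p=1/2$ and $\tau=2$, whereas $\DDD(D)=1$ and $\DDD(Y)=2$. The example reflects a familiar role of effect homogeneity in Wald-DID estimands; see \citet{dCDH2018}.
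\end{Remark}

\begin{Remark}
Suppose that the treatment takes values in $\{0,\dots,J\}$. Following \citet{AngristImbens1995}, sort the exposed units by the thresholds that the policy makes them cross, and set $K_j=\{C=1,\ A=1,\ D_1^1\ge j>D_1^\infty\}$. The target is then the average causal response on the treated,
\[
ACRT=\sum_{j=1}^J\frac{\Pr(K_j)}{\sum_{k=1}^J\Pr(K_k)}\,E[\,Y_1(j)-Y_1(j-1)\mid K_j\,],
\]
where terms with $\Pr(K_j)=0$ are omitted.
\end{Remark}

\begin{Theorem}[{\citealp[Theorem 2]{Miyaji2025}}]\label{thm:ordered}
Under Assumptions \ref{as:design}--\ref{as:caY} with treatment values in $\{0,\dots,J\}$, the $ACRT$ is well defined and $w_{DID}=ACRT$.
\end{Theorem}

\section{Triple DID-IV design with multiple periods}\label{sec:multi}

\subsection{Set up}

Now let $t\in\{1,\dots,T\}$. The cohort $C\in\{2,\dots,T,\infty\}$ is the date at which the unit's group adopts the policy, with $\infty$ meaning never. Write $D_t^e$ for the potential treatment when exposure begins at date $e$, and again put $Y_t^\infty=Y_t(D_t^\infty)$.

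\begin{Assumption}[Staggered design, no carryover and exclusion]\label{as:sdesign}
$Z_t=\one\{A=1,\ t\ge C\}$, and $Y_t(d,z)=Y_t(d_t)$.
\end{Assumption}

Hence $D_t=D_t^C$ if $A=1$, $D_t=D_t^\infty$ if $A=0$, and $Y_t=Y_t(D_t)$.

\subsection{The target parameter}

Fix a cohort $c$ and a period $t$ with $2\le c\le t\le T$.

\begin{Def}
For a binary treatment, the cohort specific LATET is
\[
CLATT_{c,t}=E[\,Y_t(1)-Y_t(0)\mid C=c,\ A=1,\ D_t^c>D_t^\infty\,].
\]
For an ordered treatment, $CACRT_{c,t}$ is given by the formula for the $ACRT$, with $Y_t$ in place of $Y_1$ and with $K_j=\{C=c,\ A=1,\ D_t^c\ge j>D_t^\infty\}$.
\end{Def}

\subsection{The identifying assumptions}

Choose a comparison cohort $m>t$, possibly $m=\infty$, such that the four cells with $C\in\{c,m\}$ have positive probability. For periods $r<s$, put
\begin{align*}
\DDD_{r,s}(X)={}&E[X_s-X_r\mid C=c,A=1]-E[X_s-X_r\mid C=c,A=0]\\
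&-E[X_s-X_r\mid C=m,A=1]+E[X_s-X_r\mid C=m,A=0].
\end{align*}
The estimand is $w_{c,t,m}=\DDD_{c-1,t}(Y)/\DDD_{c-1,t}(D)$.

\begin{Assumption}[Monotonicity and no anticipation]\label{as:smono}
For every finite $e$, we have $D_s^e\ge D_s^\infty$ when $s\ge e$, and $D_s^e=D_s^\infty$ when $s<e$.\footnote{The monotonicity display in \citet[Assumption 13]{Miyaji2025} ends with a stray ``$=1$''. We use the condition described in the accompanying text.}
\end{Assumption}

\begin{Assumption}[Relevance]\label{as:srel}
$\DDD_{c-1,t}(D)>0$.
\end{Assumption}

\begin{Assumption}[Common acceleration]\label{as:sca}
$\DDD_{s-1,s}(D^\infty)=\DDD_{s-1,s}(Y^\infty)=0$ for $s=c,\dots,t$.
\end{Assumption}

\begin{Theorem}\label{thm:stag}
Under Assumptions \ref{as:sdesign}--\ref{as:sca}, $w_{c,t,m}$ equals $CLATT_{c,t}$ for a binary treatment and $CACRT_{c,t}$ for an ordered one.
\end{Theorem}

Taking $m=\infty$ gives Theorems 3 and 5(i) of \citet{Miyaji2025}. Taking $m$ to be the last exposed cohort gives his Theorems 4 and 5(ii).

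\section{Estimation and inference}\label{sec:inference}

Suppose that we observe $N$ independent and identically distributed units. Define $\widehat{\DDD}$ by replacing each cell mean with its sample mean, and put $\hat w=\widehat{\DDD}(Y)/\widehat{\DDD}(D)$. Let $\tau$ be the target parameter, let $p_{ca}=\Pr(C=c,A=a)$, and let
\[
\delta=(Y_1-Y_0)-\tau(D_1-D_0)
\]
be the change in the adjusted outcome.

\begin{Theorem}\label{thm:clt}
Suppose that the hypotheses of Theorem \ref{thm:main} or \ref{thm:ordered} hold and that $E[\delta^2]<\infty$. Then
\[
\sqrt N(\hat w-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{1}{\DDD(D)^2}\sum_{c,a}\frac{\Var(\delta\mid C=c,A=a)}{p_{ca}}.
\]
Under the hypotheses of Theorem \ref{thm:stag}, the same holds for the sample analog of $w_{c,t,m}$, using periods $c-1$ and $t$ and the four cells with $C\in\{c,m\}$.
\end{Theorem}

This recovers Theorems 6 and 7 of \citet{Miyaji2025}, with the sampling and moment conditions made explicit.\footnote{In the influence functions printed there, the cell indicator in each denominator should be read as the cell probability.}

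\section{Conclusion}\label{sec:conclusion}

The LATET is the constant $\tau$ for which the policy has no average effect on $Y-\tau D$. The triple Wald-DID estimand is the constant $w$ for which $Y-wD$ has triple difference zero. Common acceleration makes these the same requirement. The results for ordered treatments, staggered instruments and inference all follow from this observation.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By \eqref{eq:obs}, monotonicity and no anticipation, $D$ differs from $D^\infty$ only in period $1$ and only on $K$, where $D_1=1$ and $D_1^\infty=0$. Since $\DDD(D)>0=\DDD(D^\infty)$, the event $K$ is not null. Put $\tau=LATET$.

It follows that $Y-\tau D$ differs from $Y^\infty-\tau D^\infty$ only in period $1$ and only on $K$, where the difference is $Y_1(1)-Y_1(0)-\tau$. This has mean zero on $K$ by the definition of $\tau$. As $K$ lies within one cell, the difference has mean zero in every cell. Therefore
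\[
\DDD(Y-\tau D)=\DDD(Y^\infty-\tau D^\infty)=0,
\]
the last equality by Assumptions \ref{as:caD} and \ref{as:caY}. Dividing by $\DDD(D)$ gives $w_{DID}=\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ordered}}]
Now $D_0=D_0^\infty$ and $D_1-D_1^\infty=\sum_j\one_{K_j}$. As before, $\DDD(D)\neq\DDD(D^\infty)$ shows that some $K_j$ is not null. Put $\tau=ACRT$. The processes $Y-\tau D$ and $Y^\infty-\tau D^\infty$ agree in period $0$. In period $1$, telescoping from $D_1^\infty$ up to $D_1$ shows that they differ by
\[
\sum_{j=1}^J\bigl(Y_1(j)-Y_1(j-1)-\tau\bigr)\one_{K_j}.
\]
This has mean zero by the definition of $\tau$, and it vanishes outside one cell. So again $\DDD(Y-\tau D)=\DDD(Y^\infty-\tau D^\infty)=0$, and $w_{DID}=\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stag}}]
Condition on $C\in\{c,m\}$, which changes neither the estimand nor the target. Rename cohorts $m,c$ as groups $0,1$, rename periods $c-1,t$ as $0,1$, and let $D^c$ play the role of $D^1$.

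Units with $A=0$ have $D=D^\infty$. So do units of cohort $m$ in both retained periods, by no anticipation and $t<m$. Thus \eqref{eq:obs} holds. Assumptions \ref{as:smono} and \ref{as:srel} give Assumptions \ref{as:mono}--\ref{as:rel}. Summing Assumption \ref{as:sca} over $s=c,\dots,t$ gives Assumptions \ref{as:caD} and \ref{as:caY}. Theorems \ref{thm:main} and \ref{thm:ordered} now apply.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}}]
Let $\mu_{ca}=E[\delta\mid C=c,A=a]$, and let $\hat p_{ca}$ be the sample share of the cell. By the law of large numbers, $\hat p_{ca}\to p_{ca}>0$ and $\widehat{\DDD}(D)\to\DDD(D)>0$ in probability. So $\hat w$ is defined with probability tending to one, and in that case
\[
\hat w-\tau=\frac{\widehat{\DDD}(Y-\tau D)}{\widehat{\DDD}(D)}.
\]
We have shown that $\sum_{c,a}(-1)^{c+a}\mu_{ca}=\DDD(Y-\tau D)=0$. Hence
\[
\sqrt N(\hat w-\tau)=\frac{1}{\widehat{\DDD}(D)}\sum_{c,a}\frac{(-1)^{c+a}}{\hat p_{ca}}\cdot
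\frac{1}{\sqrt N}\sum_{i=1}^N\one\{C_i=c,A_i=a\}(\delta_i-\mu_{ca}).
\]
By the central limit theorem, the four normalized sums over $i$ converge jointly to centered normal variables with variances $p_{ca}\Var(\delta\mid C=c,A=a)$. These are uncorrelated because the cells are disjoint. Slutsky's lemma gives the result. The staggered case is the same calculation on the four relevant cells, with $p_{ca}$ still denoting probabilities in the whole population.
\end{proof}

\end{document}
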